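\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem*{Thm*}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Asm}[Thm]{Assumption}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rmk}[Thm]{Remark}

\def\cB{{\mathcal B}}
\def\cK{{\mathcal K}}
\def\cU{{\mathcal U}}
\def\cX{{\mathcal X}}
\def\cZ{{\mathcal Z}}
\def\fR{\mathfrak{R}}
\def\fh{\mathfrak{h}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\Eval}{\mathsf{Evaluate}}

\title{Learning Subgame Perfect Equilibria of Markov Games\\ in Polynomial Time}
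\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We show that when deviations can be detected, a subgame perfect $\eps$-equilibrium of a discounted general-sum Markov game can be found by solving polynomially many one-step games. The bound is polynomial jointly in the number $N$ of agents, the number of states, the effective horizon and $1/\eps$. Play on the equilibrium path is a stationary Markov policy. As a consequence, agents who learn from their own rewards, and communicate once at the end, find in polynomial time a pure subgame perfect $\eps$-equilibrium of every game whose one-step games are monotone, with no contraction condition, and of every finite game of perfect information. In all finite games they find a subgame perfect correlated $\eps$-equilibrium. Detection is essential: in strongly monotone games with two states, finding any approximately perfect equilibrium that depends only on the history of states, Markov or not, can require $2^{\Omega(N^{1/4})}$ queries.
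\end{abstract}

\section{Introduction}

We ask whether agents in a discounted general-sum Markov game can efficiently learn behavior that remains self-enforcing after every history. The answer depends on monitoring. If deviations can be detected, the dynamic problem reduces in polynomial time to static ones. If only the state is public, the problem is intractable even when the static problems are trivial.

Our starting point is the work of H\"ofer and Soner \cite{HS}, who prove that a decentralized bandit algorithm converges to a stationary Markov perfect equilibrium (MPE). Their hypotheses play two roles. Strong monotonicity and a small time step make each one-step game easy. A further condition, $\kappa_h<1$, makes the map from continuation values to equilibrium values a contraction. In the continuous-time scaling, this second condition says that agents are impatient. In the queueing model of \cite{HS}, it forces their horizon to be shorter than one service time; see Section~\ref{sec:example}.

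Without such a condition, easy one-step games do not make the MPE easy. Daskalakis, Golowich, and Zhang \cite{DGZ} show that approximating a stationary MPE is PPAD-hard with two agents who move in turn, discount factor $1/2$ and constant accuracy. The same holds for stationary coarse correlated equilibria; see also Jin, Muthukumar, and Sidford \cite{JMS} and Farina \emph{et al.}~\cite{FKPP}. General learning results therefore work with a finite or truncated horizon \cite{DGZ,JLWY,SMB,YAB}. Truncation gives an approximate equilibrium as seen from the initial date, but incentives fail as the truncation date approaches. Random restarts make such histories rare. They still occur almost surely, and play need not settle on a stationary policy.

Perfection after every history is traditionally obtained from the self-generating payoff sets of Abreu, Pearce, and Stacchetti \cite{APS}. Discretizing these sets gives the finite automata of Kalai and Stanford \cite{KS}, and approximating them gives the algorithms of \cite{ABS,JYC,MI}. These methods describe all equilibrium payoffs, which is more than we do, but they manipulate subsets of $\R^N$ at a cost exponential in $N$. Gan and Majumdar \cite{GM} compute near-optimal mediated equilibria in this way, and reduce the dependence on $N$ to a polynomial in turn-based games. Littman and Stone \cite{LS} use threats to compute equilibria of repeated two-player games in polynomial time. To our knowledge, no algorithm polynomial jointly in the number of agents, the number of states, the horizon and the accuracy was known for any of the three problems in Theorem~\ref{thm:learning}, even when the model is given.

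Our equilibria punish a deviator by moving to the continuation that is worst for that agent. This is Abreu's idea \cite{Abreu}, extended to stochastic games by Kitti \cite{Kitti}. Monotone iterations on such worst payoffs also appear in existence proofs, for example in Flesch \emph{et al.}~\cite{FKMSSV}. Those constructions minimize over all enforceable plans. Our contribution is a way to produce a small family of plans that enforce each other without any such minimization. It is a value iteration in which values may only fall, interrupted by policy evaluations, and followed by a pigeonhole argument.

The lower bound hides a long path, as in Hirsch, Papadimitriou, and Vavasis \cite{HPV} and Babichenko \cite{Bab}. It uses the standard argument that random directions are discovered one at a time, as in \cite{CDHS}. Hiding a fixed point is not enough here, since strategies with memory can cycle and can average continuation values. We label the path by a depth-first traversal of a tree, which makes averages move forward as well.

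\subsection{Markov game and perfect equilibria}
\label{ss:game}

Agents are indexed by $i\in[N]$. The state space $\cX$ has $S$ elements. Agent $i$ chooses actions in a set $\cU^i$, and $\cU:=\prod_i\cU^i$. When $a\in\cU$ is played at $x$, the next state has law $P(\cdot\mid x,a)$ and agent $i$ receives a reward $\fR^i$ with mean $r^i(x,a)$, conditionally on the past. The discount factors are $\beta^i\in(0,1)$, and we put
$$
\beta_\star:=\max_i\beta^i,\qquad H:=\frac1{1-\beta_\star}.
$$
Rewards are scaled so that $|\fR^i|\le1-\beta_\star$. All discounted payoffs then lie in $[-1,1]$.

A \emph{table} is an element $W=(W^i(x))$ of $\cB:=[-1,1]^{[N]\times\cX}$. It defines at each state a \emph{one-step game} with payoffs
$$
Q^i[W](x,a):=r^i(x,a)+\beta^i\sum_{y\in\cX}P(y\mid x,a)W^i(y)\in[-1,1].
$$
A \emph{policy} $\alpha$ assigns to each state a finitely supported distribution $\alpha(x)$ on $\cU$. It is \emph{pure} if these are point masses. We write $Q^i[W](x,\alpha)$ for the mean of $Q^i[W](x,\cdot)$ under $\alpha(x)$, and $J^i(x;\alpha)$ for the discounted payoff when $\alpha$ is used forever from $x$.

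An \emph{automaton} consists of a finite set $\cZ$ of public \emph{modes}, a policy $\alpha_z$ for each mode, and an update map $f$. In mode $z$ and state $x$, a profile $a$ is drawn from $\alpha_z(x)$ and agent $i$ is told $a^i$. The agents act. The next state $y$ is then revealed together with an \emph{alarm} $s\in\{0,1,\ldots,N\}$, where $s=i$ means that agent $i$ was caught deviating. The next mode is $f(z,y,s)$. Let $V_z^i(x)$ be the discounted payoff from $(z,x)$ when all agents obey.

The automaton is a \emph{perfect $\eps$-equilibrium} if, for every $z$, $x$ and $i$, no strategy gives agent $i$ more than $V_z^i(x)+\eps$ from $(z,x)$ while the others obey. The deviator may use everything that happened in earlier periods, as well as the current mode, the current state and its own prescription.

Every history leads to some pair $(z,x)$. Hence, if the policies are pure and actions are observed, this is a subgame perfect $\eps$-equilibrium in pure strategies, in the usual sense. It needs no mediator and no public randomization. For general policies it is a subgame perfect correlated $\eps$-equilibrium, with a device that reveals its prescriptions after each period, as in \cite{SV}.

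\subsection{Algorithm}
\label{ss:algo}

Fix $\eps\in(0,1]$ and set
\begin{equation}
\eta:=\frac1{\lceil5H^2/\eps\rceil},\qquad K:=\frac{2NS}{\eta}.
\label{eq:parameters}
\end{equation}
We use two routines. $\Solve(W)$ returns an approximate equilibrium of the one-step games and a table of its estimated payoffs. $\Eval(\alpha)$ returns a table that estimates $J(\cdot\,;\alpha)$. The algorithm runs in \emph{stages} $n=0,1,\ldots$, grouped into consecutive \emph{epochs} $m=0,\ldots,K$. The last stage of epoch $m$ is $n_m$. We start from $W_0=0$.

\paragraph{Step 1. Solve the one-step games.}
At stage $n$, let $(\alpha_n,\widehat Q_n):=\Solve(W_n)$. The stage is called \emph{calm} if $\widehat Q_n\ge W_n-\eta$.

\paragraph{Step 2. Lower the table, or reset it.}
Set
\begin{equation}
W_{n+1}:=
\begin{cases}
\min\{W_n,\widehat Q_n\},&\text{if $n$ is not the last stage of its epoch},\\
\Eval(\alpha_n),&\text{if it is}.
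\end{cases}
\label{eq:update}
\end{equation}
Each epoch should end at a calm stage. Under the \emph{first-calm rule}, it ends at its first calm stage. Under the \emph{random rule} with confidence $\delta\in(0,1)$, the epoch lengths are drawn in advance, independently and uniformly from $\{1,\ldots,\lceil2K(K+1)/\delta\rceil\}$. Steps 1 and 2 are repeated until epoch $K$ ends.

\paragraph{Step 3. Discard the early epochs.}
Put $L_m:=\min\{W_{n_m},W_{n_{m+1}},\ldots,W_{n_K}\}$, and choose $m_\star<K$ with
\begin{equation}
L_{m_\star+1}\le L_{m_\star}+\eta.
\label{eq:cut}
\end{equation}
For each $(i,y)$, choose an epoch $m>m_\star$ with $W^i_{n_m}(y)=L^i_{m_\star+1}(y)$, and put $n(i,y):=n_m$.

\paragraph{Step 4. Assemble the automaton.}
There is a \emph{rest mode} $R_m$ for each $m_\star\le m<K$, with policy $\alpha_{n_m}$. There is a \emph{punishment mode} $(n,i)$, with policy $\alpha_n$, for each agent $i$ and each non-final stage $n$ of an epoch $m>m_\star$. For any stage $n$ of an epoch $m>m_\star$, the \emph{witness} of the entry $W_n^i(y)$ is the mode
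$$
w(n,i,y):=
\begin{cases}
(n',i),&\text{if $n'$ is the latest stage before $n$ in epoch $m$ with }\widehat Q^i_{n'}(y)<W^i_{n'}(y),\\
R_{m-1},&\text{if there is no such stage}.
\end{cases}
$$
The update map is
\begin{equation}
f(R_m,y,0):=R_m,\qquad f((n,i),y,0):=w(n,i,y),\qquad f(z,y,j):=w(n(j,y),j,y)\quad(j\in[N]).
\label{eq:automaton}
\end{equation}
Play starts in $R_{K-1}$. As long as no one deviates, it follows one stationary policy.

An MPE requires a table that equals the continuation value it generates. Here the table only has to lie below the continuation value after obedience and above the continuation value after a detected deviation. Step 2 secures the first inequality and Step 3 the second.

\medskip
\noindent\emph{Information structure:}
The agents share the design parameters and the schedule. In Steps 1 and 2, agent $i$ stores only its own rows of the tables and its own components of the policies. It observes the state and its own rewards. Under the random rule, it neither communicates nor sees the actions of others during these steps. The first-calm rule needs one public bit per stage. Before Step 3, the agents announce their tables and policies once. Alarms are needed only when the resulting equilibrium is played. As in \cite{HS}, agents are assumed to follow the algorithm while they learn.

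\begin{Thm*}[Main result, informal]
If deviations can be detected, the algorithm produces a perfect $\eps$-equilibrium from $O(N^2S^2H^4/\eps^2)$ calls to its two routines. With bandit feedback it runs in polynomial time in monotone games, in games of perfect information and, with correlation, in all finite games. If deviations cannot be detected, no polynomial algorithm finds a perfect public $\eps$-equilibrium, even in strongly monotone games with two states.
\end{Thm*}

\paragraph{Organization of the paper.}
The precise statements are in Section~\ref{sec:results}, and Section~\ref{sec:example} applies them to a queueing game. After the lemmas of Section~\ref{sec:prelim}, we prove perfection in Section~\ref{sec:perfect}, the complexity bounds in Section~\ref{sec:complexity} and the lower bound in Section~\ref{sec:lower}. The appendix implements the two routines.

\paragraph{Notation.}
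Inequalities and minima between tables are entrywise. We write $\|\cdot\|$ for the Euclidean norm, $B(0,\rho)$ for its closed balls and $\|\cdot\|_\infty$ for the maximum norm. The letter $C$ and the symbol $\mathrm{poly}$ stand for universal constants and polynomials.

\section{Assumptions and results}
\label{sec:results}

\subsection{Assumptions on the game}

\begin{Asm}[Monitoring]
\label{asm:monitoring}
If all agents obey, then $s=0$. If $a$ is prescribed at $x$ and agent $i$ alone deviates, to $b$, then $s\in\{0,i\}$, the law of $(y,s)$ depends only on $(x,a,i,b)$, and
$$
\P(\text{next state is }y,\ s=0)\le P(y\mid x,a),\qquad y\in\cX.
$$
\end{Asm}

This holds in every game with observed actions, since the left side is then zero. It also holds if each agent is audited with probability $q$, independently of the transition, provided that
\begin{equation}
(1-q)\,P(y\mid x,(b,a^{-i}))\le P(y\mid x,a)\qquad\text{for all }x,y,a,i,b.
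\label{eq:audit}
\end{equation}

Our reduction needs nothing else from the game. For learning, we need one-step games that can be solved and states that can be reached.

\begin{Asm}[One-step games]
\label{asm:class}
For some $\Lambda\ge1$, the game belongs to one of the following classes.
\begin{itemize}
\item[\rm(M)] \emph{Monotone games.} Each $\cU^i\subset\R^{d_i}$ is compact and convex, with $\sum_id_i\le\Lambda$, $B(0,1/\Lambda)\subset\cU^i$ and $\cU\subset B(0,\Lambda)$. For all $W\in\cB$ and $x\in\cX$, the functions $Q^i[W](x,\cdot)$ are continuously differentiable and $\Lambda$-Lipschitz. Their pseudo-gradient $\Phi:=(\nabla_{a^i}Q^i[W](x,\cdot))_i$ is $\Lambda$-Lipschitz and satisfies $\ip{\Phi(a)-\Phi(b)}{a-b}\le0$.
\item[\rm(P)] \emph{Games of perfect information.} Each $\cU^i$ has at most $\Lambda$ elements. At each state, rewards and transitions depend on the action of only one agent.
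\item[\rm(F)] \emph{Finite games.} Each $\cU^i$ has at most $\Lambda$ elements.
\end{itemize}
\end{Asm}

By \cite[Lemma 4.1]{HS}, Assumptions 2.1 and 2.2 of that paper make $Q^i[W]$ and $\Phi$ Lipschitz, and its condition $\mu_h>0$ makes $-\Phi$ strongly monotone. After scaling the rewards, all these games therefore belong to (M), whatever the value of $\kappa_h$.

\begin{Asm}[Exploration]
\label{asm:exploration}
Each agent has a default stationary policy. When all use their defaults, the expected time to reach any state from any other is at most $\tau$.
\end{Asm}

The condition $P(y\mid x,a)\ge\zeta$ of \cite[Assumption 2.6]{HS} gives $\tau=1/\zeta$. If a simulator can be started at any state, Assumption~\ref{asm:exploration} is unnecessary and the bounds below hold with $\tau=0$.

\subsection{Assumptions on the algorithm}

\begin{Asm}[Accuracy]
\label{asm:accuracy}
Each call $\Solve(W)$ returns a policy $\alpha$ and a table $\widehat Q\in\cB$ such that, for all $i$, $x$ and all maps $\phi:\cU^i\to\cU^i$,
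\begin{gather}
\E_{a\sim\alpha(x)}\bigl[Q^i[W](x,(\phi(a^i),a^{-i}))-Q^i[W](x,a)\bigr]\le\eta,
\label{eq:solve}\\
|\widehat Q^i(x)-Q^i[W](x,\alpha)|\le\eta.
\label{eq:estimate}
\end{gather}
Each call $\Eval(\alpha)$ returns a table in $\cB$ within $\eta$ of $J(\cdot\,;\alpha)$ in the maximum norm.
\end{Asm}

Condition \eqref{eq:solve} says that $\alpha(x)$ is a correlated $\eta$-equilibrium, and a Nash $\eta$-equilibrium if $\alpha$ is pure. The routine may select any such equilibrium, with no continuity in $W$.

\subsection{Main results}

\begin{Thm}[Reduction to one-step games]
\label{thm:reduction}
Suppose that Assumptions~\ref{asm:monitoring} and~\ref{asm:accuracy} hold and that every epoch ends at a calm stage. Then the automaton \eqref{eq:automaton} is a perfect $\eps$-equilibrium. Under the first-calm rule there are at most $K(K+1)$ stages and $NK^2$ modes, and obedient play reaches a rest mode within $K$ periods of any history.
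\end{Thm}

\begin{Thm}[Learning in polynomial time]
\label{thm:learning}
Let Assumptions~\ref{asm:monitoring}, \ref{asm:class} and~\ref{asm:exploration} hold, and let $\delta\in(0,1)$. The algorithm with the random rule can be run along a single trajectory, with the information structure of Section~\ref{ss:algo}, in an expected number of periods at most
$$
(1+\tau)\,\mathrm{poly}(N,S,\Lambda,H,1/\eps,1/\delta).
$$
With probability at least $1-\delta$, its output is a perfect $\eps$-equilibrium whose path is a stationary policy. In classes {\rm(M)} and {\rm(P)}, all policies in the output are pure. The number of arithmetic operations, and of projections onto the sets $\cU^i$ in class {\rm(M)}, obeys the same bound. Under the first-calm rule, $1/\delta$ can be replaced by $\log(2/\delta)$.
\end{Thm}

We have not tried to optimize the polynomial. In class (F), it is polynomial in $N$ although there may be $\Lambda^N$ joint actions. The next statement should be compared with \cite[Theorem 3.1]{DGZ}, by which finding an approximate stationary MPE of the same games is PPAD-hard.

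\begin{Cor}[Games of perfect information]
\label{cor:fptas}
Given a game in class {\rm(P)} with rational data and observed actions, a pure subgame perfect $\eps$-equilibrium can be computed deterministically in time polynomial in the input size, $H$ and $1/\eps$.
\end{Cor}

\begin{Rmk}
Suppose that all hypotheses of \cite{HS} hold, including $\kappa_h<1$, and that both routines are exact. Let $V^\star$ be the value of the unique MPE. By the estimates in \cite[Section 5]{HS}, the first line of \eqref{eq:update} does not increase $\|W_n-V^\star\|_\infty$, and the second multiplies it by at most $(\kappa_h-\beta_\star)/(1-\beta_\star)<1$. In that regime, the policies $\alpha_{n_m}$ converge geometrically to the MPE.
\end{Rmk}

We now remove the alarms. A \emph{public history} is a sequence $\fh=(x_0,\omega_0,\ldots,x_t,\omega_t)$ of states and independent uniform public signals. A \emph{public profile} $\sigma$ measurably assigns a distribution on $\cU$ to each public history. It is a \emph{perfect public $\eps$-equilibrium} if, after every public history, no agent gains more than $\eps$ by instead choosing its actions as a function of the public history. This notion includes stationary and time-dependent Markov perfect $\eps$-equilibria. It allows mixing, correlation within a period and unbounded memory of past states.

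A \emph{query} at $(x,a)$ reveals the exact reward functions of all agents at $x$ on the set $\{b\in\cU:\|b-a\|_\infty\le1/N\}$. It thus gives more than a bandit observation or derivatives of any order.

\begin{Thm}[Lower bound without monitoring]
\label{thm:lower}
Let $k\ge2$, $N=2000k^4$ and $h\in(0,1/2]$. There is a random game with $N$ agents, two states, $\cU^i=[-1,1]$, $\beta^i=1-h$ and a fixed, known, affine transition kernel, such that the following hold.
\begin{itemize}
\item[\rm(i)] Every realization has strongly monotone one-step games. It belongs to class {\rm(M)} with $\Lambda\le CN$, satisfies Assumption~\ref{asm:exploration} with $\tau\le N/h$, and satisfies \eqref{eq:audit} with $q=2/N$.
\item[\rm(ii)] Any randomized algorithm that makes at most $2^k-2$ queries outputs a perfect public $10^{-4}N^{-3}$-equilibrium with probability at most $2^{-k}$.
\end{itemize}
\end{Thm}

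The algorithm in (ii) may be centralized and computationally unbounded. These games meet all the assumptions on the game in \cite{HS} except $\kappa_h<1$. Without that condition, then, no polynomial guarantee is possible for the MPE, or for any other perfect equilibrium based on the states. By (i) and Theorem~\ref{thm:learning}, the same games become learnable in polynomial time once two randomly chosen agents are audited in each period.

\section{Illustrative example}
\label{sec:example}

Consider the service game of \cite[Section 3]{HS}. Jobs arrive at rate $\lambda$ to a finite queue shared by $N\ge2$ providers. A busy provider selects a service rate $a^i\in[\underline\alpha,\overline\alpha]$, where $0<\underline\alpha<\overline\alpha$, and earns $p^ia^i-c_E(a^i)^2$ per unit of time. An idle provider earns a fixed amount. In a period of length $h$, each arrival or completion has probability $h$ times its rate, and otherwise the state does not change.

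The contraction condition for this model, \cite[(3.2)]{HS}, implies
$$
1-\beta_\star>2\beta_\star\sqrt N\,h\overline\alpha .
$$
A service lasts at least $1/(h\overline\alpha)$ periods on average. For $\beta_\star\ge1/2$, the condition therefore requires the horizon $H$ to be shorter than one service. Our result has no such restriction.

\begin{Prop}[Patient providers]
Suppose that $h(\lambda+(N+1)\overline\alpha)\le1$ and that each service rate is audited with probability $1-\underline\alpha/\overline\alpha$ in each period. Then Theorem~\ref{thm:learning} applies for all discount factors and all $c_E\ge0$, and yields a pure perfect $\eps$-equilibrium.
\end{Prop}

\begin{proof}
Center the action intervals, scale the rewards, and let idle providers choose an action that has no effect. The kernel is affine. Hence, for each table and state, the $i$-th component of $\Phi$ is a nonincreasing affine function of $a^i$ alone, and the game is in class (M). Under constant service rates the chain is finite and irreducible, which gives Assumption~\ref{asm:exploration}.

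A change in one service rate leaves the arrival probabilities unchanged and multiplies each completion probability by at most $\overline\alpha/\underline\alpha$. The probability of no transition is at least $h\overline\alpha$ and changes by at most $h(\overline\alpha-\underline\alpha)$. It is therefore also multiplied by at most $\overline\alpha/\underline\alpha$. This proves \eqref{eq:audit}.
\end{proof}

The bound is polynomial in the size of the tables, which have at least $2^N$ states in this model.

\section{Preliminaries}
\label{sec:prelim}

\begin{Lem}[Counting]
\label{lem:counting}
An epoch that is prolonged indefinitely contains fewer than $K$ stages that are not calm. Moreover, an index $m_\star<K$ satisfying \eqref{eq:cut} always exists.
\end{Lem}

\begin{proof}
The sum of the entries of a table lies in an interval of length $2NS=K\eta$. Within an epoch no entry increases, and a stage that is not calm lowers some entry by more than $\eta$. This gives the first claim. For the second, note that $L_0\le L_1\le\cdots\le L_K$. If \eqref{eq:cut} failed for all $K$ indices, the sum of the entries would rise by more than $K\eta$.
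\end{proof}

The next lemma is the approximate form of the one-deviation principle.

\begin{Lem}[One deviation]
\label{lem:one-deviation}
Suppose that, from every $(z,x)$ and for every map $\phi:\cU^i\to\cU^i$, agent $i$ gains at most $\gamma\ge0$ by playing $\phi(a^i)$ in the current period and obeying afterwards. Then no strategy gains more than $H\gamma$.
\end{Lem}

\begin{proof}
Fix a strategy of agent $i$, and let $(z_t,x_t)$ be the resulting process. Conditionally on the past and on the agent's private randomness, its action in period $t$ is a function of its prescription. Hence
$$
\E\bigl[\fR^i_t+\beta^iV^i_{z_{t+1}}(x_{t+1})-V^i_{z_t}(x_t)\bigr]\le\gamma .
$$
Multiply by $(\beta^i)^t$ and sum over $t\ge0$. The values are bounded, so their contributions telescope.
\end{proof}

A \emph{trial} at $x$ is one period of play at state $x$, after which each agent sees its own reward and the next state. The last lemma concerns static games and policy evaluation. It is proved by standard methods in Appendix~\ref{app:routines}.

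\begin{Lem}[Routines]
\label{lem:routines}
Let Assumption~\ref{asm:class} hold and let $p\in(0,1)$. Each routine can be implemented with a fixed schedule of $\mathrm{poly}(N,S,\Lambda,H,1/\eta,\log(2/p))$ trials, and as many operations. Its output table lies in $\cB$, and it meets Assumption~\ref{asm:accuracy} with conditional probability at least $1-p$. Agent $i$ uses only its own part of the input, its own actions and rewards, and the states. In classes {\rm(M)} and {\rm(P)}, $\Solve$ returns a pure policy.
\end{Lem}

\section{Proof of perfection}
\label{sec:perfect}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Put $e:=H\eta$, so that $\eta+\beta_\star e=e$.

\paragraph{Step 1: Rest modes.}
Fix a rest mode $R_m$, and write $W=W_{n_m}$ and $\alpha=\alpha_{n_m}$. Obedient play stays in this mode, so $V_{R_m}=J(\cdot\,;\alpha)$. The stage $n_m$ is calm, and \eqref{eq:estimate} gives $Q^i[W](x,\alpha)\ge W^i(x)-2\eta$. Since $V^i_{R_m}(x)=Q^i[V_{R_m}](x,\alpha)$, we get
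$$
V^i_{R_m}(x)-W^i(x)\ge-2\eta+\beta^i\min_y\bigl(V^i_{R_m}(y)-W^i(y)\bigr).
$$
Taking the minimum over $x$ yields
\begin{equation}
V_{R_m}\ge W_{n_m}-2e.
\label{eq:rest}
\end{equation}

\paragraph{Step 2: Witnesses.}
Let $n$ be a stage of an epoch $m>m_\star$, and let $z=w(n,i,y)$. We claim that
\begin{equation}
V_z^j(y)\ge W_n^j(y)-e\quad\text{for all }j\in[N],
\qquad
V_z^i(y)\le W_n^i(y)+e.
\label{eq:witness}
\end{equation}
In words, the witness holds agent $i$ to its entry and gives every agent at least its own entry, up to $e$. We argue by induction on $n$ within the epoch, simultaneously for all $(i,y)$.

Suppose first that $z=R_{m-1}$, as is always the case at the first stage. By \eqref{eq:update}, the first table of epoch $m$ is within $\eta\le e$ of $J(\cdot\,;\alpha_{n_{m-1}})=V_z$. That table dominates $W_n$. It agrees with $W_n$ at $(i,y)$, because this entry has not been lowered. Hence \eqref{eq:witness} holds.

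Suppose next that $z=(n',i)$ with $n'<n$. The definition of the witness and \eqref{eq:update} give
\begin{equation}
\widehat Q_{n'}\ge W_{n'+1}\ge W_n,
\qquad
\widehat Q^i_{n'}(y)=W_n^i(y).
\label{eq:lowered}
\end{equation}
Define the table $U^j(y'):=V^j_{w(n',i,y')}(y')$. By \eqref{eq:automaton}, $V_z^j(y)=Q^j[U](y,\alpha_{n'})$. By the induction hypothesis, $U\ge W_{n'}-e$ and $U^i\le W^i_{n'}+e$. Using \eqref{eq:estimate}, we obtain
\begin{align*}
V_z^j(y)&\ge Q^j[W_{n'}](y,\alpha_{n'})-\beta_\star e\ge\widehat Q^j_{n'}(y)-e,\\
V_z^i(y)&\le Q^i[W_{n'}](y,\alpha_{n'})+\beta_\star e\le\widehat Q^i_{n'}(y)+e.
\end{align*}
Together with \eqref{eq:lowered}, this proves the claim.

\paragraph{Step 3: Floor and ceiling.}
Fix any mode $z$. Let $W$ be the table from which its policy was computed, that is, $W_{n_m}$ if $z=R_m$ and $W_n$ if $z=(n,j)$. Denote the continuation values after no alarm, and after an alarm against $i$, by
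$$
U^i(y):=V^i_{f(z,y,0)}(y),\qquad\Pi^i(y):=V^i_{f(z,y,i)}(y).
$$
We claim that
\begin{equation}
U^i\ge W^i-2e,\qquad\Pi^i\le W^i+2e,\qquad i\in[N].
\label{eq:sandwich}
\end{equation}
The first inequality is \eqref{eq:rest} for a rest mode, and follows from \eqref{eq:witness} for a punishment mode.

For the second, observe that $W$ belongs to some epoch $m\ge m_\star$. Tables do not increase within an epoch, so $W\ge W_{n_m}\ge L_{m_\star}$. By \eqref{eq:witness}, the choice of $n(i,y)$ and \eqref{eq:cut},
$$
\Pi^i(y)\le W^i_{n(i,y)}(y)+e=L^i_{m_\star+1}(y)+e\le L^i_{m_\star}(y)+\eta+e\le W^i(y)+2e.
$$
This is the purpose of \eqref{eq:cut}. The witnesses for the table of the earliest rest mode $R_{m_\star}$ have been discarded, and later witnesses must be able to take their place.

\paragraph{Step 4: A single deviation.}
Suppose that $a$ is prescribed at $(z,x)$, and that agent $i$ plays $b\ne a^i$ and obeys afterwards. Write
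$$
P_a(y):=P(y\mid x,a),\qquad P_b(y):=P(y\mid x,(b,a^{-i})),
$$
and let $P_0(y)$ be the probability of reaching $y$ with no alarm. Clearly $P_0\le P_b$, and $P_0\le P_a$ by Assumption~\ref{asm:monitoring}. The deviation changes the expected continuation value by
$$
\sum_y(P_b-P_0)(y)\,\Pi^i(y)-\sum_y(P_a-P_0)(y)\,U^i(y)
\le\sum_y(P_b-P_a)(y)\,W^i(y)+4e.
$$
Here we used \eqref{eq:sandwich} and the fact that $P_b-P_0$ and $P_a-P_0$ are nonnegative measures of mass at most one. After adding the change in the current reward, the gain is at most
$$
Q^i[W](x,(b,a^{-i}))-Q^i[W](x,a)+4e.
$$
This bound also holds for $b=a^i$, when the gain is zero. Take $b=\phi(a^i)$ and average over $a\sim\alpha_z(x)$. By \eqref{eq:solve}, a single deviation gains at most $\eta+4e\le5H\eta$.

\paragraph{Step 5: Conclusion.}
By Lemma~\ref{lem:one-deviation} and \eqref{eq:parameters}, no strategy gains more than $5H^2\eta\le\eps$ from any $(z,x)$.

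Under the first-calm rule, Lemma~\ref{lem:counting} shows that each of the $K+1$ epochs has at most $K$ stages. There are then at most $K+NK(K-1)\le NK^2$ modes. In the absence of alarms, a punishment mode is followed by a rest mode or by a punishment mode with an earlier stage of the same epoch. A rest mode is therefore reached within $K$ periods.
\end{proof}

\section{Proof of complexity}
\label{sec:complexity}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
Let $\ell$ be the largest possible epoch length. Thus $\ell=\lceil2K(K+1)/\delta\rceil$ under the random rule and $\ell=K$ under the first-calm rule. There are at most $(K+1)(\ell+1)$ calls to the routines. Apply Lemma~\ref{lem:routines} with $p=\delta/(2(K+1)(\ell+1))$. Then Assumption~\ref{asm:accuracy} holds for all calls with probability at least $1-\delta/2$.

Under the random rule, condition on the past at the start of an epoch. We may generate the epoch by first running its stages indefinitely and then drawing its length independently. By Lemma~\ref{lem:counting}, its last stage fails to be calm with probability at most $K/\ell$. Hence all epochs end at calm stages with probability at least $1-\delta/2$. Theorem~\ref{thm:reduction} now gives the equilibrium property.

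To perform a trial at $x$ on a single trajectory, the agents use their default policies until the state is $x$, and then play the trial. The state and the schedule are public, so they remain synchronized. Each trial takes at most $1+\tau$ periods in expectation. Since $K\le12NSH^2/\eps$, the total number of trials is polynomial as stated. Steps 3 and 4 only compare entries of the stored tables.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fptas}]
Use the first-calm rule. In $\Solve(W)$, let the agent who moves at $x$ maximize its own payoff $Q^i[W](x,\cdot)$. In $\Eval(\alpha)$, solve the linear equations for $J(\cdot\,;\alpha)$. Round both output tables to the nearest multiples of $\eta$. Since $1/\eta$ is an integer, the rounded tables lie in $\cB$ and Assumption~\ref{asm:accuracy} holds. All numbers have polynomial length, and Theorem~\ref{thm:reduction} applies.
\end{proof}

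\section{Proof of the lower bound}
\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
$$
D:=1000k^3,\qquad\theta:=\frac1{10k},\qquad\rho:=\frac\theta{11},\qquad\beta:=1-h,\qquad\mu:=\frac{\beta\rho}N,\qquad\eps:=10^{-4}N^{-3},
$$
so that $N=2kD$. Distances in this proof are in the maximum norm.

\paragraph{Step 1: A hidden path.}
Take a complete binary tree with $k$ levels. Number its nodes $1,\ldots,M$, where $M=2^k-1$, in depth-first order: each node comes before its left subtree, which comes before its right subtree. Split the coordinates of $\R^{kD}$ into $k$ blocks of size $D$, one for each level. Independently for each node $v$, let $c_v\in\R^{kD}$ have independent uniform signs in the block of its level and zeros elsewhere.

Write $[z,c]:=D^{-1}\ip zc$. Then $[c_v,c_v]=1$ and $|[z,c_v]|\le\|z\|_\infty$. For each fixed $z\in[-1,1]^{kD}$, Hoeffding's inequality gives
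\begin{equation}
\P\bigl([z,c_v]\ge\theta\bigr)\le\exp(-D\theta^2/2)=\exp(-5k).
\label{eq:hoeffding}
\end{equation}
Let $\Omega_0$ be the event that $[c_u,c_v]\ge-\theta$ for all $u\ne v$. Its complement has probability at most $\frac12M^2\exp(-5k)$.

Let $p_v\in[-1,1]^{kD}$ be the sum of the $c_u$ over the path from the root to $v$, both ends included. Put
$$
\cK_n:=\mathrm{conv}\{p_n,\ldots,p_M\},\qquad p_{M+1}:=p_M,\qquad\cK_{M+1}:=\cK_M .
$$
Let $\nu(z)$ be the largest $v$ with $[z,c_v]\ge3\theta$, or $0$ if there is none. Let $\xi$ have independent coordinates with a fixed smooth density supported in $[-1,1]$, and define
$$
g(z):=\E_\xi\bigl[p_{\nu(z+\theta\xi)+1}\bigr]\in\cK_1 .
$$
As a convolution, $g$ is smooth, and its first partial derivatives are bounded by $C/\theta$. We claim that on $\Omega_0$, for $1\le n\le M$,
\begin{equation}
\mathrm{dist}(z,\cK_n)\le3\theta\quad\Longrightarrow\quad g(z)\in\cK_{n+1}.
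\label{eq:advance}
\end{equation}
Indeed, let $z'=\sum_{v\ge n}\lambda_vp_v$ be a convex combination within $3\theta$ of $z$. The nodes $v\ge n$ form at most $k$ complete subtrees. Their roots are $n$ and the right siblings of the left children on the path to $n$. One of these subtrees, with root $u\ge n$, carries weight at least $1/k$. We have $[p_v,c_u]=1$ for $v$ in this subtree. For every other $v$ we have $[p_v,c_u]\ge-\theta$, because at most one summand of $p_v$ lies in the block of $u$. Thus $[z',c_u]\ge1/k-\theta=9\theta$, and $[z+\theta\xi,c_u]\ge5\theta$. It follows that $\nu(z+\theta\xi)\ge n$ for every $\xi$, which proves \eqref{eq:advance}.

\paragraph{Step 2: The game.}
Divide the agents into two teams of size $kD$. Write $a=(a',a'')$ accordingly, and put
$$
G(a):=(g(a''),g(a'))\in[-1,1]^N,\qquad\bar a:=\frac1N\sum_ia^i.
$$
The component $G^i$ does not depend on $a^i$. The states are $0$ and $1$, with
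$$
P(1\mid0,a)=h\rho(2-\bar a),\qquad P(0\mid1,a)=2h\rho,\qquad
r^i(x,a)=\frac h2\Bigl(\one_{\{x=0\}}G^i(a)-\frac\mu2(a^i)^2\Bigr).
$$
Rewards are deterministic and bounded by $h=1-\beta$.

The pseudo-gradient of each one-step game is $-h\mu a/2$ plus a constant. With the bound on the derivatives of $g$, this gives strong monotonicity and class (M) with $\Lambda\le CN$. Every transition has probability at least $h\rho\ge h/N$, so $\tau\le N/h$. One agent changes a transition probability by at most $2h\rho/N$, and so multiplies it by at most $1+2/N$. This gives \eqref{eq:audit} with $q=2/N$ and proves (i).

In Steps 3 and 4 we work on $\Omega_0$ and fix a perfect public $\eps$-equilibrium $\sigma$. We double all rewards, so that gains from deviating are at most $2\eps$.

\paragraph{Step 3: Actions track continuation values.}
Let $V(\fh)\in\R^N$ be the continuation value under $\sigma$, and put $\gamma:=\beta(1-3h\rho)$. For a history $\fh$ ending in state $0$, define a probability law $\mathsf A_\fh$ on pairs $(\fh',a)$ as follows. Choose $t\ge0$ with probability $(1-\gamma)\gamma^t$. Extend $\fh$ to $\fh'$ by $t$ further periods in state $0$ with fresh public signals. Then draw $a\sim\sigma(\fh')$.

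Whatever the actions, the state stays unchanged in each period with probability at least $1-3h\rho$. Moreover,
$$
\frac h{1-\gamma}=\frac1{1+3\beta\rho}\ge1-3\rho\ge\frac12 .
$$
Hence the law of future histories and actions, with period $t$ weighted by $h\beta^t$, is a probability measure that dominates $(1-3\rho)\mathsf A_\fh$. For histories alone, the same domination holds under any deviation. Likewise, starting from state $1$, the total weight of state $0$ is at most $3\rho$. Since $\mu/2\le\rho$, we conclude that
\begin{equation}
\|V(\fh)-\mathsf A_\fh[G(a)]\|_\infty\le7\rho\quad\text{in state }0,
\qquad
\|V(\fh)\|_\infty\le4\rho\quad\text{in state }1.
\label{eq:values}
\end{equation}

For $\fh$ ending in state $0$, let $\Gamma(\fh):=\E_\omega[V(\fh,0,\omega)-V(\fh,1,\omega)]$, and let $b(\fh)$ be its coordinatewise projection onto $[-1,1]^N$. Since $G$ takes values in this cube, \eqref{eq:values} gives
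\begin{equation}
\bigl\|b(\fh)-\E_\omega\mathsf A_{(\fh,0,\omega)}[G(a)]\bigr\|_\infty\le11\rho=\theta.
\label{eq:target}
\end{equation}
At $\fh$, the part of agent $i$'s current reward plus discounted continuation value that depends on $a^i$ is
$$
h\mu\Bigl(a^i\,\Gamma^i(\fh)-\frac12(a^i)^2\Bigr).
$$
It is maximized over $[-1,1]$ at $b^i(\fh)$. By strong concavity, replacing $a^i$ with $b^i(\fh)$ raises it by at least $h\mu(a^i-b^i(\fh))^2/2$. In state $1$, replacing $a^i$ with $0$ does no harm.

Let agent $i$ make these replacements after every history. By telescoping, its total gain is the expected discounted sum of these one-step gains under the deviation. They are all nonnegative, so the domination above yields
$$
2\eps\ge\frac\mu4\,\mathsf A_\fh\bigl[(a^i-b^i(\fh'))^2\bigr].
$$
By Chebyshev's inequality and a union bound over the agents,
\begin{equation}
\mathsf A_\fh\bigl(\|a-b(\fh')\|_\infty>\theta\bigr)\le\frac{8N\eps}{\mu\theta^2}\le\frac\theta2 .
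\label{eq:tracking}
\end{equation}
The last inequality uses $\mu\ge\theta/(22N)$ and $\eps\le\theta^4/(352N^2)=1/(1760N^3)$.

\paragraph{Step 4: Every equilibrium reveals the end of the path.}
We prove by induction on $n\le M$ that, for every $\fh$ ending in state $0$,
\begin{equation}
\mathrm{dist}\bigl(\mathsf A_\fh[G(a)],\,\cK_n\times\cK_n\bigr)\le\theta.
\label{eq:induction}
\end{equation}
For $n=1$ the distance is zero. Suppose that \eqref{eq:induction} holds for $n$. By \eqref{eq:target} and convexity, every $b(\fh')$ is within $2\theta$ of $\cK_n\times\cK_n$. By \eqref{eq:tracking}, the profile $a$ is within $3\theta$ of this set, except on an event of $\mathsf A_\fh$-probability at most $\theta/2$. Outside that event, \eqref{eq:advance} gives $G(a)\in\cK_{n+1}\times\cK_{n+1}$. The cube has diameter $2$, so \eqref{eq:induction} holds for $n+1$. The error does not grow with $n$.

Let $\bar z\in[-1,1]^{kD}$ be the mean of $a'$ under $\mathsf A_\fh$, for one fixed initial history $\fh$ in state $0$. This vector can be computed from $\sigma$ without knowing $g$. For $n=M$, the preceding argument shows that $a'$ is within $3\theta$ of $p_M$ with probability at least $1-\theta/2$. Hence $\|\bar z-p_M\|_\infty\le4\theta$, and
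\begin{equation}
[\bar z,c_M]\ge1-4\theta\ge\theta.
\label{eq:end}
\end{equation}

\paragraph{Step 5: Counting queries.}
Fix the internal randomness of the algorithm. Define $g_t$ like $g$, but with the maximum in $\nu$ restricted to nodes $v<t$. It depends only on $c_1,\ldots,c_t$. Consider a simulated run in which the $t$-th query is answered using $g_t$. In this run, the $t$-th query depends only on $c_1,\ldots,c_{t-1}$. There are at most $M-1$ queries, so the output is independent of $c_M$.

By \eqref{eq:hoeffding}, outside an event of probability at most $2M^2\exp(-5k)$, both halves $z$ of the $t$-th query satisfy $[z,c_v]<\theta$ for all $t$ and all $v\ge t$. In that case $g=g_t$ within distance $\theta\ge1/N$ of each half, and the true run coincides with the simulated one. The simulated output satisfies \eqref{eq:end} with probability at most $\exp(-5k)$. Adding the probability that $\Omega_0$ fails, we find that the algorithm succeeds with probability at most
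$$
3M^2\exp(-5k)\le3\cdot4^k\exp(-5k)\le2^{-k}.
$$
This proves (ii).
\end{proof}

\appendix

\section{Implementation of the routines}
\label{app:routines}

\begin{proof}[Proof of Lemma~\ref{lem:routines}]
The states are treated one after another. Fix a state $x$ and a table $W$. After a trial with joint action $a$ and next state $y$, agent $i$ computes
$$
Y^i:=\fR^i+\beta^iW^i(y)\in[-1,1],
$$
whose conditional mean is $Q^i(a):=Q^i[W](x,a)$. We shall use polynomially many estimates, each failing with probability at most $p'$ at a cost polynomial in $\log(2/p')$. A union bound then gives the lemma.

\paragraph{Step 1: Payoffs and evaluation.}
Each distribution $\alpha(x)$ produced below is a uniform mixture of polynomially many product distributions, of which every agent knows its own factors. The agents cycle through these a fixed number of times and average their $Y^i$. After $t$ trials forming complete cycles, the Azuma--Hoeffding inequality bounds the probability of missing $Q^i[W](x,\alpha)$ by more than $\eta'$ by $2\exp(-t\eta'^2/2)$. This gives \eqref{eq:estimate}.

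For $\Eval(\alpha)$, start from $U=0$ and replace $U$ by such an estimate of $Q[U](\cdot,\alpha)$, with $\eta'=\eta/(2H)$. Do this $\lceil H\log(2/\eta)\rceil$ times. The map $U\mapsto Q[U](\cdot,\alpha)$ is a $\beta_\star$-contraction with fixed point $J(\cdot\,;\alpha)$. The final error is therefore at most $\eta/2+H\eta'=\eta$. It remains to obtain \eqref{eq:solve}.

\paragraph{Step 2: Class (P).}
All agents run through their lists of actions in parallel, repeating actions if a list is short. Each estimates its mean payoff at every position of the list to within $\eta/2$ and selects its best one. The agent who moves at $x$ is then $\eta$-optimal. The actions of the others do not matter.

\paragraph{Step 3: Class (F).}
We use the following result of Blum and Mansour \cite{BM}. For a set of at most $\Lambda$ actions, there is a polynomial-time rule that chooses distributions $q_t$ from past payoff vectors and guarantees
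$$
\max_\phi\sum_{t=1}^T\sum_bq_t(b)\bigl(u_t(\phi(b))-u_t(b)\bigr)\le C\Lambda\sqrt{T\log(2\Lambda)}
$$
for every sequence of vectors $u_t$ with entries in $[-1,1]$. Put $\eta'=\eta/5$, and choose $T$ so that the right side is at most $\eta'T$.

Each agent runs this rule. In round $t$ it plays $\pi_t^i:=(1-\eta')q_t^i+\eta'\,\mathrm{Unif}(\cU^i)$, independently over a batch of trials. It takes $u_t^i(b)$ to be the batch average of $Y^i\one_{\{a^i=b\}}/\pi_t^i(b)$, truncated to $[-1,1]$. The summands are bounded by $\Lambda/\eta'$. A polynomial batch size thus makes $u_t^i(b)$ accurate to $\eta'$ as an estimate of the payoff of $b$ against $\pi_t^{-i}$.

Let $\alpha(x):=T^{-1}\sum_t\bigotimes_i\pi_t^i$. The gain from any $\phi$ is at most $2\eta'$ from estimation, plus $2\eta'$ from the uniform part of $\pi_t^i$, plus $\eta'$ from the regret bound. This proves \eqref{eq:solve}.

\paragraph{Step 4: Class (M).}
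We use the one-point gradient method of \cite{BLM,FKM,HS}, with a Tikhonov term as in \cite{TK}. In this step, set
$$
\mu:=\frac\eta{\Lambda^2},\quad
\chi:=\frac{\eta^2}{64\Lambda^2},\quad
\lambda:=\frac{\mu\chi}{4\Lambda^5},\quad
\gamma:=\frac{\mu\lambda^2\chi^2}{64\Lambda^4(1+\log(1/p'))},\quad
T:=\Bigl\lceil\frac{\log(4\Lambda^2/\chi)}{2\gamma\mu}\Bigr\rceil .
$$
Start from $a_0=0$. In trial $t$, agent $i$ draws $\Delta_t^i$ uniformly from the unit sphere of $\R^{d_i}$ and plays $(1-\Lambda\lambda)a_t^i+\lambda\Delta_t^i$. This action is feasible by convexity. The agent then sets
$$
D_t^i:=\frac{d_i}\lambda Y^i\Delta_t^i,\qquad
a_{t+1}^i:=\Proj_{\cU^i}\bigl(a_t^i+\gamma(D_t^i-\mu a_t^i)\bigr).
$$
We have $\|D_t\|\le\Lambda/\lambda$. Let $\overline D_t$ be the conditional mean of $D_t$. By the divergence theorem, $\overline D_t^{\,i}$ is the mean of $\nabla_{a^i}Q^i$ at the played profile, with $\Delta_t^i$ replaced by a uniform point of the unit ball. That profile is within $2\Lambda^2\lambda$ of $a_t$. Hence $\|\overline D_t-\Phi(a_t)\|\le2\Lambda^4\lambda$.

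By Brouwer's theorem there is $a_\star\in\cU$ with $\ip{a-a_\star}{\Phi(a_\star)-\mu a_\star}\le0$ for all $a\in\cU$. Monotonicity then gives $\ip{a-a_\star}{\Phi(a)-\mu a}\le-\mu\|a-a_\star\|^2$. Since projections are nonexpansive, the errors $E_t:=\|a_t-a_\star\|^2$ satisfy
$$
E_{t+1}\le(1-2\gamma\mu)E_t+8\gamma\Lambda^5\lambda+\frac{4\gamma^2\Lambda^2}{\lambda^2}+\xi_t,
\qquad
\xi_t:=2\gamma\ip{a_t-a_\star}{D_t-\overline D_t}.
$$
The $\xi_t$ are martingale differences bounded by $8\gamma\Lambda^2/\lambda$. Iterating, we get
$$
E_T\le4\Lambda^2\exp(-2\gamma\mu T)+\frac{4\Lambda^5\lambda}\mu+\frac{2\gamma\Lambda^2}{\mu\lambda^2}
+\sum_{t<T}(1-2\gamma\mu)^{T-1-t}\xi_t .
$$
Each of the first three terms is at most $\chi$. By Azuma's inequality, the last exceeds $\chi$ with probability at most $\exp(-\chi^2\mu\lambda^2/(64\gamma\Lambda^4))\le p'$. Outside this event, $\|a_T-a_\star\|\le\eta/(4\Lambda)$.

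Monotonicity makes each $Q^i$ concave in $a^i$. Thus $a_\star$ is a Nash equilibrium for the payoffs $Q^i-\mu\|a^i\|^2/2$, and hence an $\eta/2$-equilibrium for the payoffs $Q^i$. These payoffs are $\Lambda$-Lipschitz, so $a_T$ is an $\eta$-equilibrium. We let $\alpha(x)$ be the point mass at $a_T$.
\end{proof}

\end{document}
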